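# On the cubic convergence of the block correction iteration for invariant subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

An approximate invariant subspace of a real symmetric matrix can be refined by repeatedly solving a block correction equation and orthonormalizing the result. Philippe and Saad showed that this iteration converges cubically and identified the leading term of the new residual. Their argument requires the corrections to be of the order of the residuals, which holds whenever the limit is a simple invariant subspace.

This paper proves their theorem, under the same condition, without any expansion. One multiplication by a projector gives the new residual exactly, and the cubic rate and the fourth order remainder follow with explicit constants. A separate example shows that the condition cannot be dropped, even if the iteration converges and every correction equation is nonsingular.

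## 1 Introduction

Many eigenvalue algorithms improve an approximation by solving a linearized form of the eigenvalue problem. Let $A\in\mathbb{R}^{n\times n}$ be symmetric, let $U\in\mathbb{R}^{n\times m}$ have orthonormal columns, with $1\le m<n$, and set

$$D=U^TAU,\qquad P=I-UU^T,\qquad R=AU-UD=PAU .$$

The block correction equation is

$$PAW-WD=-R,\qquad U^TW=0. \tag{1}$$

The next basis $U_+$ comes from the QR factorization $U+W=U_+S$. The main theorem of Philippe and Saad [11, Theorem 2.1] states that, when the resulting iteration converges, it does so cubically, with

$$R_{k+1}=-W_kR_k^TW_kS_k^{-1}+O(\|R_k\|^4). \tag{2}$$

One assumption is left implicit in that statement. Its proof uses $\|W_k\|=O(\|R_k\|)$, on the grounds that (1) is nonsingular. This is justified when (1) is nonsingular *at the limit*, that is, when the limit is a simple invariant subspace. We prove (2) whenever $\|W_k\|=O(\|R_k\|)$, and we prove this bound for every simple limit. With convergence as the only assumption the statement is false, as Section 3 shows.

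The iteration has a long history. It is related to the Riccati equation of Stewart [12] and to the Newton method of Chatelin [4]; see Demmel [5]. It is also a Newton method on the Grassmann manifold [1, 6, 8], and its cubic convergence to simple invariant subspaces of symmetric matrices is well known; see [2] and [3, Section 6]. The geometric explanation combines a general convergence theorem with the vanishing of a higher derivative at the solution [1, 9]. The proof in [11] is algebraic. It computes the new interaction matrix $U_+^TAU_+$, expands $(I+W^TW)^{-1}$, and collects terms through a chain of estimates. The closest antecedents of our argument are an intermediate identity of [11] and a formula of Stewart, both discussed in Section 2.3.

Our purpose is to show that none of these computations is needed. The new residual is $(I-U_+U_+^T)AU_+$, so any term of $AU_+$ that lies in the new subspace can be discarded without being calculated. After this, the correction equation has a single term left.

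## 2 The block correction and its residual

This section contains the whole proof. Throughout, $\|\cdot\|$ is the Frobenius norm. It is submultiplicative, and it does not increase under multiplication by a matrix of 2-norm at most one.

### 2.1 The iteration

ALGORITHM **2.1** *Iterative correction* [11, Algorithm 2.2]

0. *Choose $U_0$ with orthonormal columns.*
1. *For $k=0,1,\dots$ Do:*
2. &emsp;*Form $D_k=U_k^TAU_k$, $P_k=I-U_kU_k^T$ and $R_k=P_kAU_k$.*
3. &emsp;*Find $W_k$ with $P_kAW_k-W_kD_k=-R_k$ and $U_k^TW_k=0$.*
4. &emsp;*Compute the QR factorization $U_k+W_k=U_{k+1}S_k$.*
5. *EndDo*

Since $S_k^TS_k=I+W_k^TW_k$, the matrix $S_k$ is invertible and $\|S_k^{-1}\|_2\le1$.

The matrix $PA$ acts as a symmetric operator on $\operatorname{span}(U)^\perp$. The *gap* $\delta$ is the distance between the spectrum of this operator and that of $D$. It depends only on $\operatorname{span}(U)$, and it does so continuously because eigenvalues are continuous. Equation (1) is nonsingular exactly when $\delta>0$. An invariant subspace is called *simple* if its gap is positive. Such a subspace may carry multiple eigenvalues, from any part of the spectrum. We write $\delta_k$ for the gap of $\operatorname{span}(U_k)$.

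### 2.2 Cubic convergence

**Theorem 2.1** *Let $A$ be real symmetric. Every step of Algorithm 2.1 satisfies*

$$R_{k+1}=-P_{k+1}W_kR_k^TW_kS_k^{-1}, \tag{3}$$

$$\|R_{k+1}\|\le\|W_k\|^2\|R_k\|,\qquad \|R_{k+1}+W_kR_k^TW_kS_k^{-1}\|\le\|W_k\|^3\|R_k\|, \tag{4}$$

$$\delta_k\|W_k\|\le\|R_k\|. \tag{5}$$

*If $\operatorname{span}(U_k)$ converges to a simple invariant subspace, or more generally if $\|W_k\|=O(\|R_k\|)$, then $\|R_{k+1}\|=O(\|R_k\|^3)$ and relation (2) holds.*

**Proof.** We drop the index $k$ and write $+$ for $k+1$. By symmetry, $U^TAW=(UD+R)^TW=R^TW$, so (1) reads $AW=WD-R+UR^TW$. Adding $AU=UD+R$ gives

$$A(U+W)=(U+W)D+UR^TW. \tag{6}$$

Multiply by $P_+$. This projector annihilates $U+W=U_+S$, and $P_+AU_+=R_+$. Therefore

$$R_+S=P_+UR^TW=-P_+WR^TW, \tag{7}$$

which is (3). The first bound in (4) is immediate. The second follows on writing (3) as

$$R_++WR^TWS^{-1}=U_+(U_+^TW)R^TWS^{-1},\qquad\text{where}\quad U_+^TW=S^{-T}W^TW .$$

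If $Dz=\theta z$, then (1) gives $(PA-\theta I)Wz=-Rz$ with $Wz\in\operatorname{span}(U)^\perp$, so $\delta\|Wz\|\le\|Rz\|$. Summing the squares over an orthonormal eigenbasis of $D$ gives (5).

If the limit is simple, then $\delta_k$ tends to a positive number, and (5) yields $\|W_k\|=O(\|R_k\|)$. Inserting this bound in (4) gives the cubic rate and (2). ■

The constants are explicit. At any step with $\delta_k>0$, the new residual has norm at most $\|R_k\|^3/\delta_k^2$, and the remainder in (2) has norm at most $\|R_k\|^4/\delta_k^3$. The residual need not be small for this to hold.

### 2.3 Links with the Riccati equation and Rayleigh Quotient Iteration

Relation (6) is a rearrangement of equation (27) of [11], combined with the identity $U^TAW=R^TW$ that is also used there. Equation (25) of the same paper is an exact formula for the oblique residual of a related Newton scheme. The simplification made here is step (7), which replaces both the computation of the new interaction matrix and the expansion that follows it.

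Identity (3) also has a counterpart in coordinates. Complete $U$ to an orthogonal matrix $[U,V]$, and put $B=V^TAU$, $C=V^TAV$ and $W=VX$. Stewart [12] constructs orthonormal bases of the corrected subspace and of its complement in which the off-diagonal block of $A$ is

$$(I+XX^T)^{-1/2}\,(B+CX-XD-XB^TX)\,(I+X^TX)^{-1/2}.$$

Equation (1) cancels the first three terms of the middle factor, so the cancellation behind (3) is classical. Step (7) reaches it without complementary bases or matrix square roots, and directly in the variables of (2).

The first equality in (7) has a further consequence, which needs no gap.

**Corollary 2.1** *Let $A$ be real symmetric and let $\varphi_k$ be the largest principal angle between $\operatorname{span}(U_k)$ and $\operatorname{span}(U_{k+1})$. Then $\|R_{k+1}\|\le\sin^2\varphi_k\,\|R_k\|$. In particular, the residual norms never increase, and they tend to zero superlinearly whenever the subspaces converge.*

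**Proof.** Since $W=PU_+S$, relation (7) gives $R_+=(P_+U)R^T(PU_+)$. Both outer factors have 2-norm $\sin\varphi_k$. ■

For $m=1$ this recovers the monotonicity of the residuals in Rayleigh Quotient Iteration, which is due to Kahan; see [10, Chapter 4].

## 3 An example with a multiple eigenvalue

This section is not used in the proof of Theorem 2.1. Its only role is to show that the assumption in the last sentence of that theorem cannot be omitted. Let $\mu=5/4$, $\nu=\mu^2-1=9/16$, and

$$A=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}\in\mathbb{R}^{7\times7},\qquad M=\begin{pmatrix}1&0&0\\0&1&0\\0&0&\mu\\0&0&0\end{pmatrix}.$$

The eigenvalues of $A$ are $0$, $\pm\mu$, and the double eigenvalues $\pm1$.

**Proposition 3.1** *For this matrix and $m=2$, there is a $U_0$ such that every correction equation is nonsingular, $\operatorname{span}(U_k)$ converges to an invariant subspace, $R_k\neq0$ for all $k$, and $\|R_{k+1}\|/\|R_k\|^3\to\infty$.*

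**Proof.** We use block diagonal bases $U=\operatorname{diag}(p,q)$, as in the Jacobi-Davidson method for singular values [7]. Here $p=(p_0,a,c)$ and $q=(q_0,b)$ are unit vectors, with $p_0,q_0\in\mathbb{R}^2$. Define

$$\sigma=p^TMq,\qquad s=|\det[p_0,q_0]|,\qquad r=\frac ab,\qquad v=\frac{c^2}{ab},\qquad \xi=\frac{2\mu-r-1/r}{v}.$$

Then $D=\begin{pmatrix}0&\sigma\\\sigma&0\end{pmatrix}$. Call $U$ *admissible* if $4\le\xi\le5$ and

$$\sigma>0,\qquad 0<v\le v_*,\qquad s\le v^2,\qquad 0<ab\le vs^2, \tag{8}$$

where $v_*$ is a sufficiently small constant. Below, $x\asymp y$ means that $x=O(y)$ and $y=O(x)$, and all implied constants are absolute.

Let $U$ be admissible. Then $r$ is within $O(v)$ of $2$ or $1/2$, so $a^2$, $b^2$ and $c^2$ are $O(vs^2)$. From $\sigma=p_0^Tq_0+\mu ab$ and $(p_0^Tq_0)^2=\|p_0\|^2\|q_0\|^2-s^2$ we get

$$\varepsilon:=1-\sigma^2=s^2(1+O(v)),\qquad p_0-q_0=O(s),\qquad \|R\|^2=2\varepsilon+\nu(a^2+b^2)-c^2\asymp s^2 .$$

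*The correction.* Consider the following linear system in $\hat p,\hat q,\alpha,\beta,\gamma$:

$$M\hat q-\sigma\hat p=\varepsilon\alpha p,\qquad M^T\hat p-\sigma\hat q=\varepsilon\beta q,\qquad p^T\hat p=q^T\hat q=\gamma. \tag{9}$$

Since $0<\sigma<1$, the number $\sigma$ is not an eigenvalue of $A$. For given $\alpha,\beta$, the first two equations therefore have a unique solution. With $\lambda=\varepsilon/(\nu+\varepsilon)$, it is

$$\begin{aligned}\hat p&=\big(\sigma\alpha p_0+\beta q_0,\ \ \lambda(\sigma\alpha a+\mu\beta b),\ \ -\varepsilon\alpha c/\sigma\big),\\ \hat q&=\big(\alpha p_0+\sigma\beta q_0,\ \ \lambda(\mu\alpha a+\sigma\beta b)\big).\end{aligned} \tag{10}$$

Consequently,

$$\begin{aligned}p^T\hat p&=\sigma(\alpha+\beta)-(1-\lambda)a(\sigma\alpha a+\mu\beta b)-\alpha c^2/\sigma,\\ q^T\hat q&=\sigma(\alpha+\beta)-(1-\lambda)b(\mu\alpha a+\sigma\beta b).\end{aligned}$$

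These two numbers agree exactly when $(\alpha,\beta)$ is a multiple of the pair

$$\alpha=\mu-\frac\sigma r=\mu-\frac1r+O(s^2),\qquad \beta=\mu-\sigma r-\frac{v}{\sigma(1-\lambda)}=\mu-r-v+O(s^2).$$

We fix this pair. Then $|\alpha|$ and $|\beta|$ are $3/4+O(v)$, and

$$\gamma=\alpha+\beta+O(s^2)=(\xi-1)v+O(s^2),$$

so that $\gamma>0$ and $\gamma\asymp v$.

Thus (9) has no nonzero solution with $\gamma=0$. This means that $\sigma$ is not an eigenvalue of $PA$ on $\operatorname{span}(U)^\perp$. Changing the sign of $\hat q$ shows the same for $-\sigma$, so (1) is nonsingular. By (9), its solution is given by $U+W=\operatorname{diag}(\hat p,\hat q)/\gamma$.

By (10), $\hat p-\gamma p$ and $\hat q-\gamma q$ are $O(s)$. Hence $\|W\|=O(s/v)=O(v)$. Since $U^TW=0$, both $\|\hat p\|$ and $\|\hat q\|$ equal $\gamma(1+O(v^2))$.

*The next iterate.* Taking $S$ with positive diagonal, we obtain $U_+$ by normalizing $\hat p$ and $\hat q$. From (10),

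$$s_+=\frac{\varepsilon|\alpha\beta|\,s}{\|\hat p\|\,\|\hat q\|}\asymp\frac{s^3}{v^2}, \tag{11}$$

$$a_+=\frac{\lambda b}{\gamma}\big(\nu-\mu v+O(v^2)\big),\quad b_+=\frac{\lambda b}{\gamma}\big(\nu r-v+O(v^2)\big),\quad c_+=-\frac{\lambda c}{\gamma}\big(\nu\alpha+O(v^2)\big).$$

It follows that $v_+=\alpha^2v(1+O(v))$ and $1/r_+=r+(\mu r-1)v/\nu+O(v^2)$. The expression $(1-r^{-2})(\mu r-1)/\nu$ equals $2$ at both $r=2$ and $r=1/2$. Hence $r_++1/r_+=r+1/r+2v+O(v^2)$, and

$$v_+=\tfrac{9}{16}\,v+O(v^2),\qquad \xi_+=\tfrac{16}{9}(\xi-2)+O(v). \tag{12}$$

Moreover $\sigma_+=1+O(v)$, $s_+=O(v^4)$ and $0<a_+b_+=O(s^6/v)=O(v^3s_+^2)$. For small $v_*$, the basis $U_+$ therefore satisfies (8) again. By (12), $\xi=4$ implies $\xi_+<4$, and $\xi=5$ implies $\xi_+>5$.

*The initial basis.* Fix $v=v_*$, $s=v^2$ and $ab=vs^2$, and vary $r$ near $2$. This gives a continuous arc of admissible bases along which $\xi$ runs from $4$ to $5$. The step is continuous on admissible bases. By the intermediate value theorem, there is a closed subarc on which $\xi_+$ stays in $[4,5]$ and takes the values $4$ and $5$ at the ends.

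Repeating the argument gives nested compact arcs. For $U_0$ in their intersection, every iterate is admissible. By (12), $v_k$ decays geometrically, and $\|U_{k+1}-U_k\|=O(v_k)$, so $U_k$ converges. Also $\|R_k\|\asymp s_k$ is positive and tends to zero, so the limit spans an invariant subspace. Finally, (11) gives $\|R_{k+1}\|/\|R_k\|^3\asymp v_k^{-2}\to\infty$. ■

## 4 Conclusion

For a real symmetric matrix, projecting the correction equation onto the complement of the *new* subspace gives the new residual in closed form. The theorem of Philippe and Saad follows at once when the corrections are of the order of the residuals, and in particular when the limit is a simple invariant subspace. For other limits the residuals still converge superlinearly, but the cubic rate can fail.
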